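\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Rolling a die with a fair coin and a coin of one's choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We ask how many flips of a fair coin and of one biased coin are needed to simulate a fair $n$-sided die, if the bias may be chosen for each $n$. When the number of flips of each coin is fixed in advance, the threshold is $\frac32\log_2 n$: almost all $n$ require $(\frac32-o(1))\log_2 n$ flips, while for every $\varepsilon>0$ a positive proportion of all $n$ require at most $(\frac32+\varepsilon)\log_2 n$ flips, only one of them biased. When the coins are picked adaptively, $\log_2 n+\log_3 n+O(\log\log n)$ flips suffice for every $n$, and almost all $n$ require more than $1.15\log_2 n$.
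\end{abstract}

For a real number $0<p<1$, a \emph{$p$-coin} shows heads with probability $p$; it is \emph{fair} if $p=1/2$. An algorithm \emph{simulates an $n$-sided die} if it outputs each of $n$ faces with probability exactly $1/n$. Let $L(n)$ be the least value of $r+m$ such that, for some $p$, an $n$-sided die can be simulated by $r$ flips of a $p$-coin and $m$ flips of a fair coin. Let $L_1(n)$ be the same minimum with $r=1$. Let $L_{\rm ad}(n)$ be the least worst-case number of flips, over all $p$, if the algorithm may look at earlier outcomes to decide which of the two coins to flip. Thus $L_{\rm ad}(n)\leqslant L(n)\leqslant L_1(n)$. Logarithms are binary unless a base is shown, and \emph{almost all} means all but a set of natural density zero.

Viglietta~\cite{V} flips a $(1/n)$-coin once and obtains $L_1(n)\leqslant 3\lfloor\log n\rfloor+2$. Feldman et al.~\cite{F} reach $2\log n+O(1)$ flips with the same two coins; see~\cite{GV,I} for other choices of coins. Is $1/n$ the best bias, and does it pay to flip the biased coin again? As far as we know, for a fair coin and one biased coin there was no general upper bound with a leading constant below $2$, and no lower bound with a leading constant above $1$. Our answers are Theorems~\ref{t:1} and~\ref{t:2}.

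Call $m$ \emph{good for $n$} if there are positive integers $b,c,v$ such that
$$nb-cv=2^m\qquad\text{and}\qquad c,v\leqslant\min(b,n).$$

\begin{proposition}\label{p:all}
Fix $0<\varepsilon<1/4$. Every sufficiently large odd $n$ has a good $m\leqslant(7/4+\varepsilon)\log n+2$.
\end{proposition}
\begin{proof}
Let $Z=\lceil n^{3/4+\varepsilon}\rceil<n$, and let $m$ be least with $2^m\geqslant nZ$. Uniformly in $a$ coprime to $n$, the congruence $cv\equiv a\pmod n$ has $\varphi(n)Z^2/n^2+O(n^{1/2+o(1)})$ solutions with $1\leqslant c,v\leqslant Z$; see~\cite[Theorem~13]{S}. This is positive for large $n$. Take a solution for $a=-2^m$, and let $b=(2^m+cv)/n>Z$.
\end{proof}

\begin{proposition}\label{p:many}
Fix $0<\varepsilon\leqslant 1/100$. The integers $n$ having a good $m\leqslant(3/2+\varepsilon)\log n+2$ form a set of positive lower density.
\end{proposition}
\begin{proof}
This time we work modulo $b$ rather than modulo $n$. We use a bound of Fouvry and Shparlinski~\cite{FS}: if $\eta>0$, $\gcd(h,q)=1$ and $q^{3/4}\leqslant x\leqslant q^{4/3}$, then
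\begin{equation}\label{e:fs}
\sum_{\substack{x\leqslant c<2x\\ c\text{ prime},\ c\nmid q}}\exp(2\pi i h\bar c/q)=O_\eta\left((x^{15/16}+x^{2/3}q^{1/4})q^\eta\right),
\end{equation}
where $\bar c$ is the inverse of $c$ modulo $q$. Below, constants may depend on $\varepsilon$.

Let $m$ be large, define $X$ by $X^{3/2+\varepsilon}=2^m$, and put $B=X^{1/2+\varepsilon}$ and $S=X^{1+\varepsilon}$. We count the triples of positive integers $(b,c,v)$ in which $b\in[B,2B]$ is odd, $c\in(\sqrt S,B]$ is prime, $cv\leqslant S$, and $b$ divides $2^m+cv$.

Fix $b$ and a power of two $x\in(\sqrt S,B/2]$. At most one prime in $[x,2x)$ divides $b$, so there are $\Pi=\Theta(x/\log X)$ that do not. For each of these primes $c$, let $v\in[1,b-1]$ solve $cv\equiv-2^m\pmod b$. We get a triple whenever $v/b\leqslant\lambda$, where $\lambda=S/(2xb)$. Note that $X^{-\varepsilon}/2\leqslant\lambda<1$. By the Erd\H{o}s--Tur\'an inequality, the number of $c$ with $v/b\leqslant\lambda$ is
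$$\lambda\Pi+O\bigg(\Pi X^{-2\varepsilon}+\sum_{1\leqslant h\leqslant X^{2\varepsilon}}\frac1h\Big|\sum_c\exp(-2\pi i h2^m\bar c/b)\Big|\bigg).$$
Up to at most one term, the inner sum has the form~\eqref{e:fs} with $q=b/\gcd(b,h)$. We have $X^{0.49}\leqslant q\leqslant 2X^{0.51}$ and $X^{0.5}\leqslant x\leqslant X^{0.51}$. So~\eqref{e:fs} applies, and $q\leqslant x^{13/12}$, which gives $x^{2/3}q^{1/4}\leqslant x^{15/16}\leqslant xX^{-1/32}$. Hence the inner sum is $O(xX^{-0.03})$, and the whole error is $O(xX^{-2\varepsilon})=o(\lambda\Pi)$. Each pair $(b,x)$ therefore gives $\Omega(S/(B\log X))$ triples. There are $\Omega(B\log X)$ pairs, hence $\Omega(S)$ triples.

For each triple, $n=(2^m+cv)/b$ lies in $(X/2,2X]$, and $v<c\leqslant B\leqslant\min(b,n)$. So $m$ is good for $n$, and $m\leqslant(3/2+\varepsilon)\log n+2$. A given $n$ arises from $O(X^\varepsilon)$ values of $b$, because $2^m<nb\leqslant 2^m+S$. Moreover, $n$ and $b$ determine $cv$, and $c$ is the only prime factor of $cv$ above $\sqrt S$. We thus obtain $\Omega(S/X^\varepsilon)=\Omega(X)$ distinct values of $n$. Increasing $m$ by one multiplies $X$ by less than $2$, and the claim follows.
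\end{proof}

Let $\rho(n)$ be the product of the distinct odd primes dividing $n$.

\begin{proposition}\label{p:count}
{\rm(i)} Almost all $n$ satisfy $\rho(n)\geqslant n/\log n$.

{\rm(ii)} Let $a>0$ and $0\leqslant Y\leqslant X/2$. At most $12Y+2a/X$ integers $n\in(X,2X]$ have a positive multiple in $[a-Y,a+Y]$.
\end{proposition}
\begin{proof}
(i) If $k^2$ is the largest square dividing $n$, then $\rho(n)\geqslant n/(2k^2)$. So the number of exceptions in $(X,2X]$ is at most $\sum_{2k^2>\log X}2X/k^2=o(X)$.

(ii) If $b\geqslant1$ and $|nb-a|\leqslant Y$, then $nb/2\leqslant a\leqslant 3nb/2$, so $a/(3X)\leqslant b\leqslant 2a/X$. There are at most $2a/X$ such integers $b$, and each serves at most $2Y/b+1\leqslant 6XY/a+1$ values of $n$.
\end{proof}

The \emph{Mahler measure} $M(f)$ of a polynomial $f$ is the geometric mean of $|f|$ on the unit circle. It is multiplicative, it is at most the sum of the absolute values of the coefficients, and it is at least $1$ for a non-zero integer polynomial.

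\begin{proposition}\label{p:mahler}
There is an absolute constant $C$ such that, if $f$ has degree $d\geqslant1$ and $f^*(t)=d\cdot f(t)-(1+t)f'(t)$, then $M(f^*)\leqslant Cd^2M(f)$.
\end{proposition}
\begin{proof}
Let $\alpha$ range over the roots of $f$, with multiplicity. For $|t|=1$,
$$\left|\frac{f^*(t)}{f(t)}\right|^{1/2}=\bigg|\sum_\alpha\Big(1-\frac{1+t}{t-\alpha}\Big)\bigg|^{1/2}\leqslant\sum_\alpha\left(1+\sqrt2\,|t-\alpha|^{-1/2}\right).$$
If $\beta$ is a point of the circle nearest to $\alpha$, then $|t-\beta|\leqslant2|t-\alpha|$. Hence the mean of $|t-\alpha|^{-1/2}$ on the circle is bounded independently of $\alpha$. So the arithmetic mean of $|f^*/f|^{1/2}$ is $O(d)$, and its geometric mean is no larger.
\end{proof}

\begin{lemma}\label{l:one}
If $n$ is odd and at least $3$, and $m$ is good for $n$, then $L_1(n)\leqslant m+1$. The same holds for every even $n$.
\end{lemma}
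\begin{proof}
Let $nb-cv=2^m$ as in the definition. If $v=n$, then $n$ divides $2^m$ and the fair flips suffice. Otherwise we flip a $(v/n)$-coin once and a fair coin $m$ times. There are $2^m$ outcomes in which the biased coin shows heads, and $2^m$ in which it shows tails.

To each of $n-c$ faces we assign $b-c$ outcomes of the first kind and $b$ of the second. To each of the other $c$ faces we assign $b-c+n-v$ of the first kind and $b-v$ of the second. These numbers are non-negative, and for each kind they add up to $nb-cv=2^m$. Since
$$\frac vn(b-c)+\frac{n-v}n\,b=\frac vn(b-c+n-v)+\frac{n-v}n(b-v)=\frac{2^m}n,$$
every face has probability $1/n$.
\end{proof}

For example, $1001\cdot66-53\cdot10=2^{16}$. So a $1001$-sided die takes one flip of a $(10/1001)$-coin and $16$ fair flips, where~\cite{V} uses $28$ fair flips.

In this construction, any two faces that are treated differently use at least $n$ outcomes between them. A similar statement holds for every bias, rational or not, and any number of biased flips.

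\begin{lemma}\label{l:rigid}
Suppose that $\rho(n)>1$, and that an $n$-sided die is simulated by $r$ flips of a $p$-coin and $m$ flips of a fair coin. Let $F_k(t)$ be the polynomial whose coefficient of $t^j$ counts the outcomes that yield face $k$ and in which the $p$-coin shows $j$ heads. Then $r\geqslant 1$, and
$$F_k\neq F_l\quad\Longrightarrow\quad F_k(1)+F_l(1)\geqslant\frac{\rho(n)}{Cr^2}.$$
\end{lemma}
\begin{proof}
Let $t_0=p/(1-p)$. An outcome with $j$ biased heads has probability $2^{-m}t_0^j(1+t_0)^{-r}$. Therefore
\begin{equation}\label{e:faces}
\sum_kF_k(t)=2^m(1+t)^r\qquad\text{and}\qquad nF_k(t_0)=2^m(1+t_0)^r\quad\text{for all }k.
\end{equation}
So $t_0$ is a root of $Q=2^m(1+t)^r-nF_1$. The coefficient of $t^r$ in $Q$ is coprime to $\rho(n)$. In particular $Q$ has degree $r$, and $r\geqslant1$. Let $f\in\mathbb Z[t]$ be the primitive minimal polynomial of $t_0$, and let $d\leqslant r$ be its degree. By Gauss's lemma, $f$ divides both $Q$ and $F_k-F_l$ in $\mathbb Z[t]$.

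Let $\ell$ be a prime factor of $\rho(n)$. Modulo $\ell$, the polynomial $f$ still has degree $d$ and divides $2^m(1+t)^r$, so it is a constant times $(1+t)^d$. Thus $f^*\equiv0\pmod\ell$, and $\rho(n)$ divides all coefficients of $f^*$. Also $f^*\neq0$, for otherwise $f/(1+t)^d$ would be constant and $f$ would have no positive root. By Proposition~\ref{p:mahler}, if $F_k\neq F_l$ then
$$\rho(n)\leqslant M(f^*)\leqslant Cr^2M(f)\leqslant Cr^2M(F_k-F_l)\leqslant Cr^2\big(F_k(1)+F_l(1)\big).$$
\end{proof}

\begin{lemma}\label{l:lower}
Almost all $n$ satisfy $L(n)\geqslant\frac32\log n-4\log\log n$.
\end{lemma}
\begin{proof}
Let $X$ be large, and let $n\in(X,2X]$ violate the bound. By Proposition~\ref{p:count}(i), we may assume that $\rho(n)\geqslant n/\log n$. Take an optimal simulation, with the notation of Lemma~\ref{l:rigid}. It has $2^{r+m}=O(X^{3/2}/\log^4X)$ outcomes.

By Lemma~\ref{l:rigid}, all faces with $F_k(1)<\rho(n)/(2Cr^2)$ have the same polynomial, say $\sum_jA_jt^j$. The number $J$ of remaining faces satisfies
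$$J\leqslant\frac{2Cr^2\,2^{r+m}}{\rho(n)}=O\left(\frac{X^{1/2}}{\log X}\right),$$
so $J\leqslant n/2$. As $t_0>0$, the second identity in~\eqref{e:faces} gives an index $0\leqslant j\leqslant r$ with $nA_j\geqslant a$, where $a=2^m\binom rj$. The first identity gives $(n-J)A_j\leqslant a$, whence $A_j=O(X^{1/2}/\log^4X)$ and
$$0\leqslant nA_j-a\leqslant JA_j=O(X/\log^5X).$$
There are $O(\log^3X)$ possible triples $(m,r,j)$, and $a=O(X^{3/2})$ for each of them. By Proposition~\ref{p:count}(ii), only $O(X/\log^2X)$ values of $n$ can occur.
\end{proof}

\begin{theorem}\label{t:1}
Let $\kappa$ be a real number.
\begin{enumerate}
\item[\rm(i)] If $\kappa<3/2$, the integers $n$ with $L(n)\leqslant\kappa\log n$ have density zero.
\item[\rm(ii)] If $\kappa>3/2$, the integers $n$ with $L_1(n)\leqslant\kappa\log n$ have positive lower density.
\item[\rm(iii)] If $\kappa>7/4$, then $L_1(n)\leqslant\kappa\log n$ for all sufficiently large $n$.
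\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Lemma~\ref{l:lower}. Part (ii) follows from Proposition~\ref{p:many}, with $\varepsilon<\kappa-3/2$, and Lemma~\ref{l:one}. For (iii), take a small $\varepsilon<\kappa-7/4$. Proposition~\ref{p:all} and Lemma~\ref{l:one} give $L_1(n)\leqslant(7/4+\varepsilon)\log n+O(1)$ for odd $n$, the finitely many small cases being covered by~\cite{V}. This extends to all $n$, because $L_1(2n)\leqslant L_1(n)+1$.
\end{proof}

Thus the threshold $3/2$ is the same whether the biased coin is flipped once or any prescribed number of times. We now show that adaptive algorithms improve on the constant $7/4$, but for almost all $n$ still fall short of $\log n$ by a constant factor.

\begin{proposition}\label{p:digits}
For all positive integers $a,d,s$, there are integers $0\leqslant e_{ij}<s$, indexed by $i,j\geqslant0$ with $i+j\leqslant d$, such that
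$$\sum_{i,j}e_{ij}(2-y)^iy^j\equiv a\pmod s$$
in $\mathbb Z[y]$, where $e_{ij}\leqslant1$ if $i+j<d$, and $e_{ij}<s/2^i$ if $i+j=d$.
\end{proposition}
\begin{proof}
We treat $j=0,1,\dots,d$ in turn. Subtract from $a$ the terms already chosen, and let $e\in[0,s-1]$ be the residue of the coefficient of $y^j$. Write $e=\sum_{i=0}^{d-j}e_{ij}2^i$, with $e_{ij}\in\{0,1\}$ for $i<d-j$. The polynomial $(2-y)^iy^j$ has lowest term $2^iy^j$ and degree at most $d$. So this step clears the coefficient of $y^j$ modulo $s$ and leaves the earlier ones unchanged.
\end{proof}

\begin{lemma}\label{l:adup}
For $n\geqslant 2$, we have $L_{\rm ad}(n)\leqslant\log n+\log_3n+\log\log n+O(1)$.
\end{lemma}
\begin{proof}
A $2n$-sided die simulates an $n$-sided one, so we may assume that $n$ is large and even. Let $s=n-1$ and $d=\lceil\log_3n\rceil$, and let $K$ be the least power of two with $K\geqslant5(d+1)n$. Then $s$ is odd, $2^d\leqslant n$, and $K<sn$. Take $e_{ij}$ from Proposition~\ref{p:digits} with $a=2^dK$.

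The algorithm flips the fair coin $\log K$ times. It then flips the $p$-coin until it decides to stop, and finishes with fair flips, for a total of $\log K+d$ flips. A history has \emph{type} $(i,j)$ if the $p$-coin has shown $i$ heads and $j$ tails. We define the stopping rule in order of increasing $i+j$. If $i+j<d$, we stop on $\sigma_{ij}$ of the histories of type $(i,j)$ reached in the middle phase, where
$$0\leqslant\sigma_{ij}<s\qquad\text{and}\qquad 2^{d-i-j}\sigma_{ij}\equiv e_{ij}\pmod s.$$
If $i+j=d$, we always stop. Each history that is not stopped extends to one of type $(i+1,j)$ and one of type $(i,j+1)$. By induction, at least $K-(i+j)s\geqslant2s$ histories of type $(i,j)$ are reached, so the rule is well defined.

Let $\mu_{ij}$ be the number of complete runs of type $(i,j)$, and put $y=2(1-p)$. Each such run has probability $(2-y)^iy^j/(2^dK)$. Hence $\sum\mu_{ij}(2-y)^iy^j=2^dK$, identically in $y$. By construction $\mu_{ij}\equiv e_{ij}\pmod s$ for $i+j<d$, and so
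$$\sum_{i+j=d}(\mu_{ij}-e_{ij})(2-y)^iy^j\equiv0\pmod s.$$
As $s$ is odd, the coefficients of $y^0,y^1,\dots,y^d$ show in turn that $\mu_{ij}\equiv e_{ij}\pmod s$ for $i+j=d$ as well. In particular $\mu_{ij}\geqslant e_{ij}$ for all types.

To the last face we assign $e_{ij}$ runs of each type $(i,j)$, and $s$ further runs of type $(0,d)$; these exist because $\mu_{0d}\geqslant2s$. The remaining runs of each type are shared equally among the other $s$ faces. None of this depends on $p$. The last face has probability
$$P(p)=\frac1{2^dK}\Big(sy^d+\sum_{i,j}e_{ij}(2-y)^iy^j\Big),$$
and it remains to solve $P(p)=1/n$.

We have $P(0)\geqslant s/K>1/n$. At $p=2/3$ we have $y=2/3$, so $sy^d$ and each term with $i+j=d$ are at most $n(2/3)^d$. For each $j$, the terms with $i+j<d$ add up to at most $3(4/3)^d\leqslant3n(2/3)^d$. Therefore
$$P(2/3)\leqslant\frac{5(d+1)n(2/3)^d}{2^dK}\leqslant\frac1{3^d}\leqslant\frac1n.$$
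By continuity, $P(p)=1/n$ for some $p\in(0,2/3]$.
\end{proof}

\begin{lemma}\label{l:adlow}
Almost all $n$ satisfy $L_{\rm ad}(n)>1.15\log n$.
\end{lemma}
\begin{proof}
Let $X$ be large, and let $n\in(X,2X]$ violate the bound. Again we may assume that $\rho(n)\geqslant n/\log n$. By adding fair flips, we make every run have length $N=\lceil1.15\log(2X)\rceil$. By exchanging heads and tails if necessary, we have $p=(1+w_0)/2$ with $0\leqslant w_0<1$.

Give the \emph{weight} $(1+w)^i(1-w)^j$ to a run with $i$ biased heads and $j$ biased tails. Let $G_k\in\mathbb Z[w]$ be the total weight of the runs that yield face $k$. Then $\sum_kG_k=2^N$ and $G_k(w_0)=2^N/n=O(X^{0.15})$. Induction on the number of flips also gives
\begin{equation}\label{e:tree}
\sum_{\text{runs}}x^iy^j\leqslant(x+y)^N\qquad\text{whenever }x,y\geqslant0\text{ and }x+y\geqslant2.
\end{equation}

We first show that most faces have the same weight. The primitive minimal polynomial of $w_0$ divides $2^N-nG_1$, which is a non-zero constant modulo each prime factor of $\rho(n)$. So its leading coefficient is a multiple of $\rho(n)$, and the same holds for every non-zero difference $G_k-G_l$. Substitute $w=z+1/(4z)$, with $|z|=1$, and let $\|G\|$ be the mean of $|G(w)|$ over $z$. The leading coefficient of $G$ is the coefficient of the highest power of $z$, so its absolute value is at most $\|G\|$. Hence all faces with $\|G_k\|<\rho(n)/2$ have the same weight $A$. Furthermore,
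$$|1+w|+|1-w|=\frac{|2z+1|^2+|2z-1|^2}4=\frac52,$$
so~\eqref{e:tree} gives $\sum_k\|G_k\|\leqslant(5/2)^N$. Since $1.15\log(5/2)<1.521$, the number of remaining faces is $J\leqslant2(5/2)^N/\rho(n)\leqslant X^{0.53}$. Their total weight $R=2^N-(n-J)A$ satisfies $R(w_0)=2^NJ/n=O(X^{0.68})$.

For $\xi\in\{0,1\}$, the values $A(\xi)$ and $R(\xi)$ are non-negative integers. Thus $A(\xi)\leqslant2^N/(n-J)=O(X^{0.15})$, and
$$|2^N-nA(\xi)|=|R(\xi)-JA(\xi)|\leqslant R(\xi)+O(X^{0.68}).$$
If $R(\xi)\leqslant X^{0.99}$, then $n$ has a positive multiple within $O(X^{0.99})$ of $2^N$. By Proposition~\ref{p:count}(ii), this happens for $o(X)$ values of $n$. We finish by showing that $R(0)$ and $R(1)$ cannot both exceed $X^{0.99}$.

Suppose they do. Then some face has $G_k(1)\geqslant R(1)/J\geqslant X^{0.46}$. Let $\lambda=\log(1+w_0)\in[0,1)$. Summing over the runs of this face that have no biased tails, we get
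$$G_k(w_0)\geqslant\sum2^{\lambda i}\geqslant\Big(\sum2^i\Big)^\lambda=G_k(1)^\lambda\geqslant X^{0.46\lambda}.$$
As $G_k(w_0)=O(X^{0.15})$, we have $\lambda<1/3$. So $w_0<0.26$ and $2/(1-w_0^2)<2.15$. Finally, $R(0)$ is the number of runs of the $J$ remaining faces. The Cauchy--Schwarz inequality and~\eqref{e:tree}, with $x=1/(1+w_0)$ and $y=1/(1-w_0)$, give
$$X^{1.98}<R(0)^2\leqslant R(w_0)\Big(\frac2{1-w_0^2}\Big)^N=O(X^{0.68}\cdot X^{1.28}),$$
because $1.15\log2.15<1.28$. This is false for large $X$.
\end{proof}

\begin{theorem}\label{t:2}
We have $L_{\rm ad}(n)\leqslant1.631\log n$ for all sufficiently large $n$, and $L_{\rm ad}(n)>1.15\log n$ for almost all $n$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{l:adup} and~\ref{l:adlow}, noting that $1+\log_32<1.631$.
\end{proof}

We have not determined the best constant for adaptive algorithms, nor proved that Theorem~\ref{t:1}(ii) extends to all large $n$. The extension would follow, by the proof of Proposition~\ref{p:all}, if every unit modulo an odd $n$ were a product of two positive integers at most $n^{1/2+o(1)}$. This is a form of a classical conjecture on modular hyperbolas; see~\cite[Section~3.1]{S}.

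{\small\paragraph{\small Acknowledgments.} The question was suggested by the single biased flip in~\cite{V}. The case $v=1$ of Lemma~\ref{l:one} recovers the bound $2\log n+O(1)$ of~\cite{F}. The idea of treating $n-1$ faces alike and tuning the bias by continuity, used in Lemma~\ref{l:adup}, comes from the one-coin constructions of~\cite{F,SV}. Proposition~\ref{p:mahler} is a variant of Mahler's inequality $M(f')\leqslant d\,M(f)$~\cite{M}.}

\end{document}
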